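# Virtual Batteries in Convex Electricity Markets: Efficiency and the Limits of Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large battery can profit by withholding energy, and a regulator who does not know the distribution of future demand cannot say how much it should have discharged. We study a remedy that does not need this knowledge. Each owner must sell a virtual copy of its battery to an independent trader, who schedules the copy in secret and collects its profit from the owner at market prices. We assume convex costs and constraints, marginal-cost pricing, known battery specifications, and risk-neutral participants with common information. Then every Nash equilibrium minimizes expected system cost, for any network, demand process and number of batteries, even if strategies randomize and react to rivals. When generation cost is differentiable, an equilibrium exists and each copy is worth exactly the battery's competitive profit. No subsidy is paid. A zero-sum version is efficient in every equilibrium of the infinitely repeated market.

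Rules involving only the regulator and a single owner cannot match this guarantee. For an owner with two sites, every continuous payment rule based on prices, dispatch and a compact set of reports has unbounded Price of Anarchy over convex cost functions, whatever subsidies it pays. In the linear model of Anunrojwong, Balseiro, Besbes and Xu, no rule that leaves the owner a nonnegative expected payoff improves on the unregulated worst case of $4/3$ once subsidies are deducted from savings. With nonlinear supply, no such rule has bounded Price of Anarchy without subsidies.

## 1. Introduction

Grid-scale batteries now move enough energy to affect the prices they receive. The usual remedy for market power, capping a supplier's bid near its marginal cost, is hard to apply to them. The cost of discharging is the profit that could have been earned later, and this depends on a forecast. A battery that stays idle through an expensive hour may be supporting the price, or it may be saving energy for a likely spike.

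Anunrojwong et al. (2024) made this problem precise. In a two-settlement market with linear supply, a profit-maximizing battery delivers at least three quarters of the savings of a centrally operated one, so the Price of Anarchy (PoA) is at most $4/3$. The interventions they examine do not close the gap. Restricting real-time trading raises cost, a discharge subsidy costs at least as much as it saves, and virtual bidders make the outcome worse. They trace the difficulty to the regulator's ignorance of the right reference schedule. They leave open both the treatment of networks and the separation of withholding from prudent operation.

Outside the linear model the need for a remedy is greater. With nonlinear supply the loss is unbounded (Jiang et al. 2026), and competing batteries can collude tacitly (Balakin and Roger 2025). We therefore ask:

> *Can a regulator who does not know a battery's opportunity cost remove its market power, using only market prices and no subsidy?*

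In convex markets, the answer is no if the regulator deals with a single owner alone, and yes if it can bring in one trader who is as well informed as the owners.

### 1.1. Summary of Main Contributions

**Exact Mitigation.** A *virtual battery* is a financial contract with the same constraints and operating cost as a physical battery. Its holder chooses a schedule, which stays sealed until the end of the day, and the owner pays the holder that schedule's profit. Under the assumptions in the abstract, every Nash equilibrium has $\mathrm{PoA}=1$ (Theorem 1). The holder cannot move prices, so it supplies the price-taking reference schedule that the regulator lacks. The owner can imitate the holder, so it must do at least as well as that schedule. Convexity turns these two facts into efficiency.

**Limits Without a Counterparty.** Theorem 2 shows that every continuous price-based rule with a compact set of plans has unbounded PoA for a two-site owner. This covers forwards, options, spread indices and perfect-foresight benchmarks. Theorem 3 lets the rule know the supply curve and requires a nonnegative expected payoff for the owner. Under linear supply, doing nothing is then worst-case optimal once subsidies are counted. Under nonlinear supply, subsidy-free rules have unbounded PoA.

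**Robustness.** With one adjustment, the contract is exactly efficient in the two-settlement model, for bounded demand and any continuous nondecreasing supply curve (Corollary 1). Selling only a fraction $\rho$ of each virtual battery gives the tight bound $\mathrm{PoA}\le 1/\rho$ (Theorem 4). A zero-sum version rules out inefficient tacit collusion over independent days, at every discount factor (Theorem 5).

### 1.2. Related Work

**Storage Market Power.** Jiang et al. (2026) extend the bound of $4/3$ to general convex battery constraints and show that it fails for nonlinear prices. Davoudi et al. (2026) show that transmission rights can make a networked storage monopolist worse than no storage, and propose restrictions on its schedules and capacities. Neither paper restores the centralized optimum for a fixed fleet.

**Contracts as Remedies.** The idea that financial positions weaken the incentive to withhold is well established (Allaz and Vila 1993). The closest antecedent is the virtual divestiture of generators through call options (Willems 2006, Ausubel and Cramton 2010). For a battery, the correct strike price of such an option is the unknown opportunity cost.

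Financial storage rights (Taylor 2015, Muñoz-Álvarez and Bitar 2014) distribute the rents of centrally dispatched storage. Billimoria and Simshauser (2023) and Biggar and Hesamzadeh (2025) design storage hedges that preserve dispatch incentives. Virtual batteries scheduled by the buyer are also traded commercially as hedges, so the instrument is not our invention. Our contribution is the guarantee for all equilibria when schedules are sealed, together with the impossibility results.

**Monopoly Regulation.** Loeb and Magat (1979) obtain efficiency by paying a monopolist the surplus it creates, and suggest an auction to recover the subsidy. Contreras-Ocaña et al. (2019) propose a nonuniform pricing rule for a storage aggregator. Surplus payments require the cost of a dispatch that never happened, whereas our contract uses realized prices. Using one informed party to discipline another is a basic idea of implementation theory (Maskin 1999), although here nobody reports a distribution.

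Our lower bounds belong to the study of regulation under unknown demand (Lewis and Sappington 1988) and under worst-case criteria (Guo and Shmaya 2019, Bergemann et al. 2025). They use the envelope argument of Baron and Myerson (1982) and equal-revenue curves, which also underlie the example of Jiang et al. (2026).

## 2. Model

**Uncertainty.** A day has stages $t=1,\dots,T$. A public signal $\omega_t$ is observed before stage $t$. The path $\omega=(\omega_1,\dots,\omega_T)$ describes demand, renewable output and other supply conditions, and has an arbitrary distribution. Market participants are risk neutral and know this distribution. The regulator does not.

**Batteries.** There are $n$ owners. Owner $b$ chooses a schedule $z_b=(z_{b,1},\dots,z_{b,T})$, where $z_{b,t}$ lists its net discharge at each bus. The schedule must lie in a compact convex set $\mathcal Z_b$ containing $0$, which expresses power, energy and balance constraints. The operating cost $c_b$ is continuous and convex, with $c_b(0)=0$. The regulator knows $\mathcal Z_b$ and $c_b$.

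**Generation Cost and Prices.** Given the aggregate schedule $Z=\sum_b z_b$, generation cost is $C(Z,\omega)$, which is finite and convex in $Z$. Prices $\lambda(Z,\omega)$ are a measurable selection from $-\partial_Z C(Z,\omega)$. We assume that the supremum of $\|\lambda(Z,\omega)\|$ over feasible $Z$ is integrable.

The savings from a profile $z$, and the profit of any schedule $y$ at the prices that $z$ generates, are
$$
s(z)=C(0,\omega)-C(Z,\omega)-\sum_b c_b(z_b),\qquad \pi_b(y)=\langle\lambda(Z,\omega),y\rangle-c_b(y).
$$
The subgradient inequality gives, for every profile $z'$ and every $\omega$,
$$
s(z')-s(z)\le\sum_b\big[\pi_b(z'_b)-\pi_b(z_b)\big].\tag{1}
$$

**Strategies.** The public history $h_t$ consists of $\omega_1,\dots,\omega_t$ and all physical dispatch before stage $t$. A *strategy* for battery $b$ is a collection of measurable maps $Y_t(h_t,\zeta)$, where $\zeta$ is a private random seed, such that $(Y_t(h_t,\zeta))_{t\le T}\in\mathcal Z_b$ for every history and seed. Seeds are independent of $\omega$, but the owners' seeds may be correlated with one another. A *policy* is a strategy that depends only on the signals.

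**Price of Anarchy.** Write $V=\mathbb E[s(z)]$, and let $V^*$ be its maximum over policies. The maximum is attained, because policies form a closed, bounded, convex subset of $L^2$ on which $V$ is concave and continuous. Fix a maximizer $z^*$. Conditioning on the seeds turns any strategy profile into a policy profile, so $V\le V^*$.

When $V^*>0$, the PoA is $V^*/V$ at the worst equilibrium. It is infinite if $V\le0$.

### 2.1. Discussion of Model Assumptions

**Convexity.** The model includes linearized transmission networks with locational marginal prices, nonlinear supply curves and ramping costs. Cost is finite if shortages are priced at a penalty. Storage losses are covered by the usual convex formulation. Unit commitment is not covered.

**Participants.** Generators bid their costs, and owners have no other positions exposed to prices. Owners may observe and punish one another, which goes beyond the competition in policies studied by Anunrojwong et al. (2024).

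## 3. Virtual Batteries

Before the day begins, each owner must sell a virtual battery and keeps the proceeds. The holder is a trader with no physical assets and no stake in any owner. One trader may hold all the contracts.

The holder of contract $b$ uses a strategy, as defined above, to choose a virtual schedule $y_b\in\mathcal Z_b$. Its seed is independent of $\omega$ and of the owners' seeds. The schedule is filed with the market operator stage by stage. It does not enter market clearing, and it is hidden from the owners until the day ends. The owner then pays the holder $\pi_b(y_b)$. Apart from the sunk sale price, payoffs are
$$
\text{owner }b:\quad\pi_b(z_b)-\pi_b(y_b),\qquad\qquad\text{holder }b:\quad\pi_b(y_b).\tag{2}
$$
The market pays storage exactly its ordinary revenue in every outcome.

**Theorem 1 (Virtual Batteries).** *Consider any market of Section 2 with payoffs (2).*

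*(i) Every Nash equilibrium has $V=V^*$.*

*(ii) Suppose $C$ is differentiable in $Z$, and let $\lambda^*$ be the prices under $z^*$. Then an equilibrium exists. In every equilibrium, prices equal $\lambda^*$ almost surely, and*
$$
\mathbb E[\pi_b(z_b)]=\mathbb E[\pi_b(y_b)]=R_b:=\max_{\text{policies }y}\mathbb E\big[\langle\lambda^*,y\rangle-c_b(y)\big].
$$

*Proof of Theorem 1.* Fix an equilibrium. We use one deviation for each player.

The holder of contract $b$ can switch to the policy $z_b^*$. No owner observes the switch, so physical dispatch and prices are unchanged. Hence
$$
\mathbb E[\pi_b(z_b^*)]\le\mathbb E[\pi_b(y_b)].\tag{3}
$$

Next let $Y$ be the holder's equilibrium strategy, and average out its seed: $\bar Y_t(h_t)=\mathbb E_\zeta[Y_t(h_t,\zeta)]$. Since $\mathcal Z_b$ is compact and convex, $\bar Y$ is a strategy. Suppose owner $b$ switches to it. The other owners may react, and prices may change. However, the resulting complete public history $h$ is a function of $\omega$ and the owners' seeds, so it is independent of the holder's seed. It also determines the prices. By Jensen's inequality,
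$$
\mathbb E[\pi_b(y_b)\mid h]=\langle\lambda,\bar Y(h)\rangle-\mathbb E_\zeta[c_b(Y(h,\zeta))]\le\pi_b(\bar Y(h)).\tag{4}
$$
The deviation therefore earns at least zero, however the rivals react. So in equilibrium
$$
\mathbb E[\pi_b(y_b)]\le\mathbb E[\pi_b(z_b)].\tag{5}
$$
Taking $z'=z^*$ in (1) and using (3) and (5) gives
$$
0\le V^*-V\le\sum_b\mathbb E[\pi_b(z_b^*)-\pi_b(z_b)]\le0.\tag{6}
$$
This proves (i).

For (ii), move $z_b^*$ a fraction $\varepsilon$ of the way toward a policy $y$. Expected savings cannot rise. Using convexity of $c_b$, dividing by $\varepsilon$ and applying dominated convergence, we obtain
$$
\mathbb E[\langle\lambda^*,y\rangle-c_b(y)]\le\mathbb E[\langle\lambda^*,z_b^*\rangle-c_b(z_b^*)].
$$
Thus $z_b^*$ attains $R_b$.

Let both owner $b$ and holder $b$ play $z_b^*$, for every $b$. Given its seed, a holder's deviation acts as a policy, so it is not profitable. If owner $b$ deviates and the resulting profile is $z$, then (1) bounds its payoff $\pi_b(z_b)-\pi_b(z_b^*)$ by $s(z)-s(z^*)$, which has nonpositive expectation. So this profile is an equilibrium.

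Finally, in any equilibrium, (6) forces equality in (3) and (5), and almost sure equality in (1) with $z'=z^*$. The last equality says that the supporting hyperplane of $C$ at $Z$ also touches $C$ at $\sum_b z_b^*$. Differentiability gives $\lambda=\lambda^*$, and the profit identities follow. ∎

Competitive bidding for the contract therefore pays the owner $R_b$, its profit as a price taker. A battery that efficiently holds energy for a spike loses nothing in expectation, even though the spike may never come. The regulator does not have to judge why the battery was idle.

Sealing is essential to the result. Suppose a battery moves $x\in[0,1]$ between two periods at price spread $1-x$, so that savings are $x-x^2/2$. Against a virtual quantity $y$, the owner chooses $x=(1+y)/2$. A sealed holder wants $y=1$ whenever the spread is positive, so $x=y=1$. A holder whose choice is announced first anticipates the response and picks $y=1/2$. Then $x=3/4$ and $\mathrm{PoA}=16/15$.

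## 4. Limits of Mitigation Without a Counterparty

We now consider one owner and no trader. The rule is fixed without knowledge of the distribution of $\omega$.

### 4.1. Price-Based Rules

In a *two-site market*, the owner has a unit battery at each of two buses. In period 1 it charges $x\in[0,1]^2$ at price zero, before any uncertainty is resolved. In period 2 it discharges everything. This saves $v(x)$, and the price vector is $\lambda=\nabla v(x)$. Here $v$ is a random, concave, continuously differentiable function with $v(0)=0$ and uniformly bounded gradient on the square. A market is any distribution of such functions; we do not fix a network topology.

A *price-based rule* consists of a compact metric space $A$ of plans, a continuous map $a\mapsto x(a)\in[0,1]^2$, and a continuous total payment $\phi(a,\lambda)$. A plan can include reports or a choice from a menu of contracts. The owner maximizes $\mathbb E[\phi(a,\nabla v(x(a)))]$. We impose no budget or participation constraint.

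**Theorem 2 (Price-Based Rules).** *For every price-based rule and every $M\ge1$, there is a two-site market with $V^*>0$ in which some optimal plan has $V<V^*/M$.*

The proof is in Appendix A.1. Mean-zero price noise first forces any rule with bounded PoA to pay, up to a constant, at most $w(a)$ times market revenue, for some weight $w(a)\ge0$. Such a rule discourages withholding by giving larger weights to larger schedules. With two sites, however, a heavily weighted schedule can deliver almost nothing in the direction that matters, as when two injections offset each other on a congested line.

An up-front premium does not affect dispatch, so the theorem also covers fixed price derivatives sold at auction. The payment in (2) is continuous and price-based as well. It escapes the theorem because a second informed party chooses $y_b$.

The second site is needed in this two-period setting. With one site and expected spread $P(x)$, consider the payment $\lambda x^\kappa$ with $\kappa>1$. An optimal $x_0$ satisfies $P(x)\le P(x_0)(x_0/x)^\kappa$. The loss is then at most $x_0P(x_0)/(\kappa-1)$, so $\mathrm{PoA}\le\kappa/(\kappa-1)$.

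### 4.2. Rules That Know the Supply Curve

A *general rule* offers an arbitrary set of plans, each specifying a dispatch policy and any reports. On top of market revenue, the owner receives an arbitrary transfer $g(a,\omega)$. The rule may depend on the supply curve, the battery, the support of $\omega$ and the mean demand in each period.

The rule is *voluntary* if, under every distribution it may face, the owner has an optimal plan with nonnegative expected payoff. It is *subsidy-free* if $g\le0$. Following the fiscal criterion of Anunrojwong et al. (2024), we define *net savings* as $V-\mathbb E[\max\{g,0\}]$.

Their two-settlement model is as follows. Net demand $D_t$ has mean $\mu_t$, a fraction $k_f\in(0,1]$ of generators is fast, and the inverse supply curve is $p$. Batteries choose day-ahead quantities before the day and real-time quantities as demand is revealed, each summing to zero over the day. Put
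$$
q_t^{DA}=\mu_t-Z_t^{DA},\qquad q_t^{RT}=q_t^{DA}+\frac{D_t-\mu_t-Z_t^{RT}}{k_f},\qquad\Gamma(q)=\int_0^qp.
$$
The two settlements clear at $\lambda_t^{DA}=p(q_t^{DA})$ and $\lambda_t^{RT}=p(q_t^{RT})$, and generation cost is
$$
C=\sum_t\big[(1-k_f)\Gamma(q_t^{DA})+k_f\Gamma(q_t^{RT})\big].\tag{7}
$$
Their *linear model* has $p(q)=\alpha+\beta q$ and a battery with no operating cost or further constraints. Their Theorem 4 states that one unregulated battery then achieves $V\ge\frac34V^*$ for every demand distribution.

**Theorem 3 (General Rules).**

*(i) Consider the linear model with one battery, $T=2$, $\beta>0$ and any $k_f\in(0,1]$. For every voluntary rule and every $\gamma>3/4$, there is a demand distribution with $V^*>0$ under which every optimal plan has net savings below $\gamma V^*$.*

*(ii) For every $M\ge1$, there is a single-bus, two-period convex cost function with the following property. For every voluntary subsidy-free rule, there is a distribution with $V^*>0$ under which every optimal plan has $V<V^*/M$.*

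The proof is in Appendix A.2. By part (i), $4/3$ is the optimal worst-case ratio over all voluntary rules in the linear model, and the unregulated market attains it. Part (ii) also explains why the holder must be independent. An owner and a holder who maximize their joint payoff act as one owner under a subsidy-free rule.

## 5. Extensions

We take the extensions one at a time. The proofs are in Appendix B.

### 5.1. Two Settlements

In the model (7), the day-ahead price is not the marginal cost of a day-ahead position. The marginal-cost prices $\lambda=-\nabla C$ are $(1-k_f)\lambda_t^{DA}+k_f\lambda_t^{RT}$ for day-ahead quantities and $\lambda_t^{RT}$ for real-time quantities. We define $\pi_b$ with these prices, and require the owner to pay the holder $\pi_b(y_b)+B_b$, where
$$
B_b=k_f\sum_t(\lambda_t^{DA}-\lambda_t^{RT})\,z_{b,t}^{DA}.
$$
The regulator now needs to know $k_f$, but still needs neither $p$ nor the demand distribution.

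**Corollary 1 (Two Settlements).** *Suppose demand is bounded, $p$ is continuous and nondecreasing, and each battery's pair of schedules is restricted to a compact convex set containing zero. Under the adjusted contract an equilibrium exists, and every equilibrium has $V=V^*$. If $p$ is strictly increasing and $k_f<1$, aggregate dispatch in both settlements equals centralized dispatch almost surely.*

In the last case, all three distortions found by Anunrojwong et al. (2024) disappear: quantity withholding, the shift to real time, and the weak response to shocks.

### 5.2. Partial Contracts, Mistakes and Private Forecasts

Suppose each owner sells only a fraction $\rho\in(0,1]$ of its virtual battery and pays the holder $\rho\,\pi_b(y_b)$. In an $\varepsilon$-equilibrium, no player can gain more than $\varepsilon$ by deviating. Owners may also observe private signals about $\omega$, provided the holders' seeds remain independent of everything else. As before, $V^*$ is the optimum under public information.

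**Theorem 4 (Partial Contracts).** *Every $\varepsilon$-equilibrium has $V\ge\rho V^*-2n\varepsilon$. The factor $\rho$ is best possible, even with two owners, deterministic affine prices and $\varepsilon=0$.*

Selling three quarters of each virtual battery thus secures the bound $4/3$ at every equilibrium of every market in Section 2. With full contracts and better-informed owners, the market does at least as well as a planner who has the holders' information.

### 5.3. Repeated Interaction

Suppose the market is repeated on independent, identically distributed days, with discount factor $\delta\in(0,1)$. Virtual schedules are published each night, and strategies may depend on the entire public record. An owner and a holder could now try to share monopoly profit over time.

To prevent this, each owner sells the stream $\pi_b(z_b)$ once to passive investors. A single holder operates all the virtual batteries, draws a fresh seed each day, and pays this stream to the investors. Owner $b$ still earns $\pi_b(z_b)-\pi_b(y_b)$ per day, and the holder earns the negative of the owners' total.

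**Theorem 5 (Tacit Collusion).** *For every $\delta\in(0,1)$, every Nash equilibrium of this repeated game has expected savings $V^*$ on every day. An equilibrium exists if $C$ is differentiable in $Z$.*

## 6. Conclusion

A regulator who lacks a battery's forecast faces severe worst-case limits when it deals with the owner alone. In convex markets with common information, one independent trader holding sealed virtual batteries removes the operating loss, without subsidy and at ordinary market prices.

We have not treated risk aversion, nonconvex commitment decisions, or privately known battery specifications. Capacity is also fixed. An investor who anticipates receiving $R_b$ may still build too little in order to raise it, and it remains open whether a similar contract can correct that incentive.

## Appendix A. Proofs for Section 4

### A.1. Price-Based Rules

*Proof of Theorem 2.* For a market $m$, write $V_m(x)=\mathbb E[v(x)]$, and let $U_m(a)$ be the owner's expected payment. Both are continuous, so optimal plans exist. Suppose for a contradiction that, in every market with $V_m^*>0$, every optimal plan satisfies
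$$
V_m(x(a))\ge V_m^*/M.\tag{8}
$$

**Step 1: Limits of optimal plans.** Let $m$ satisfy $\nabla V_m(0)=0$, and let $m'$ satisfy $V_{m'}^*>0$. We claim that some plan $a$ is optimal in $m$ and satisfies
$$
V_m(x(a))\ge0,\qquad\text{and, if }V_m\equiv0,\qquad V_{m'}(x(a))\ge V_{m'}^*/M.\tag{9}
$$
Expected savings in the mixture $(1-\varepsilon)m+\varepsilon m'$ have a positive derivative at $0$ in some feasible direction. So (8) applies to its optimal plans $a_\varepsilon$. Let $a$ be a limit point as $\varepsilon\downarrow0$. Payoffs converge uniformly to $U_m$, so $a$ is optimal in $m$. Each $a_\varepsilon$ has positive savings, which gives the first inequality. If $V_m\equiv0$, savings in the mixture equal $\varepsilon V_{m'}$, which gives the second.

For a bounded mean-zero random vector $\xi$, the *noise market* $v(x)=\xi\cdot x$ has $V\equiv0$. Its value to the owner is $H(\xi)=\max_a\mathbb E[\phi(a,\xi)]$.

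**Step 2: A comparison with noise.** Let $x=x(a)\ne0$. For bounded random vectors $\lambda$ and $\xi$ on a common probability space, we claim that
$$
\mathbb E[\xi]=0\ \text{ and }\ \lambda\cdot x\le\xi\cdot x\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb E[\phi(a,\lambda)]\le H(\xi).\tag{10}
$$
Replacing $\lambda$ by $\lambda-\varepsilon x$ and using continuity, we may assume that $d=\xi-\lambda$ satisfies $d\cdot x>0$. Consider the market
$$
v(x')=\xi\cdot x'-f(d\cdot x'),\qquad f(s)=\int_0^s\min\Big\{1,\frac{\max\{s',0\}}{d\cdot x}\Big\}\,ds'.
$$
Here $\nabla v(0)=\xi$, $\nabla v(x)=\lambda$ and $V(x')=-\mathbb E[f(d\cdot x')]\le0$. By (9), some optimal plan $a'$ has zero savings. Then $d\cdot x(a')\le0$ almost surely, so the price at $x(a')$ is $\xi$. Hence $\mathbb E[\phi(a,\lambda)]\le\mathbb E[\phi(a',\xi)]\le H(\xi)$.

**Step 3: $H$ is constant.** Apply (9) to the noise market $\xi$, with $m'$ given by $v(x)=x_1-Kx_2$. Some plan optimal for $\xi$ has $x_1-Kx_2\ge1/M$. Letting $K\to\infty$ and using compactness, we find an optimal plan with $x_1\ge1/M$ and $x_2=0$.

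Applying (10) to this plan gives $H(\xi)\le H(\xi')$ whenever $\xi'_1=\xi_1$. Exchanging $\xi$ and $\xi'$ gives equality. The same argument applies to the second coordinate, so $H(\xi_1,\xi_2)=H(\xi_1,0)=H(0,0)$. After subtracting a constant from $\phi$, we may assume $H\equiv0$.

**Step 4: Payments are bounded by weighted revenue.** Let $x=x(a)\neq0$. If $\lambda$ is bounded and $\mathbb E[\lambda]\cdot x\le0$, then (10) with $\xi=\lambda-\mathbb E[\lambda]$ gives $\mathbb E[\phi(a,\lambda)]\le0$. In particular, $\phi(a,\lambda)\le0$ whenever $\lambda\cdot x\le0$. If $\lambda^+\cdot x>0>\lambda^-\cdot x$, the distribution on these two points with $\mathbb E[\lambda]\cdot x=0$ gives
$$
\frac{\phi(a,\lambda^+)}{\lambda^+\cdot x}\le\frac{\phi(a,\lambda^-)}{\lambda^-\cdot x}.
$$
Let $w(a)\ge0$ be the infimum of the right side over $\lambda^-$. Then
$$
\phi(a,\lambda)\le w(a)\,\lambda\cdot x(a)\qquad\text{for all }\lambda.\tag{11}
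$$
Taking $\lambda^-=(-1,-1)$ shows that $w(a)\|x(a)\|_1$ is bounded over plans.

**Step 5: A family of markets.** From now on let $\xi$ be uniform on the disc of radius $4$ about the origin. For $x(a)\ne0$, put $L(a)=-\mathbb E[\phi(a,\xi)]\ge0$. This is the expected slack in (11) at price $\xi$.

Let $W$ be concave and continuously differentiable, with $W(0)=0$ and $\|\nabla W\|_2\le1$. Define the market $m[W]$ by taking $v(x)=\xi\cdot x$ or $v(x)=\frac12\xi\cdot x+2W(x)$, with equal probability. Its expected savings are $W$.

At any $x$, the price has mean $\nabla W(x)$. Its law is an equal mixture of the law of $\xi$ and the uniform law on a disc of radius $2$ inside the larger disc. Its density relative to the law of $\xi$ therefore lies in $[\frac12,\frac52]$. Since the slack in (11) is nonnegative, every plan with $x(a)\neq0$ satisfies
$$
w(a)R(a)-\tfrac52L(a)\le U_{m[W]}(a)\le w(a)R(a)-\tfrac12L(a),\qquad R(a):=x(a)\cdot\nabla W(x(a)).\tag{12}
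$$

**Step 6: A heavily weighted plan.** Choose $r>0$ with $\ln\frac1{2r}>20M$. In particular, $r<1/M$. Define
$$
S=\{a:\ \|x(a)\|_1\ge r,\ \ L(a)<r\,w(a)/10\}.
$$
We show that $S$ is nonempty. Apply (9) to the noise market $\xi$, with $m'$ given by $v(x)=(x_1+x_2)-M(x_1+x_2)^2$. This yields a plan $a_0$ with $0<\|x(a_0)\|_1<1/M$ and $L(a_0)=-H(\xi)=0$.

Now take $W(x)=r(x_1+x_2)/40$. In $m[W]$, the plan $a_0$ earns at least zero by (12), but it violates (8). An optimal plan $a$ therefore earns a positive amount. By (8) it has $\|x(a)\|_1\ge2/M\ge r$. By (12), $L(a)<2w(a)R(a)\le r\,w(a)/10$. So $a\in S$.

The number $\bar w=\sup_Sw$ is positive by the definition of $S$ and finite by Step 4. Fix $a_1\in S$ with $w(a_1)\ge\bar w/2$.

**Step 7: The contradiction.** Relabel the sites so that $x_1(a_1)\le x_2(a_1)$. By the intermediate value theorem, there is $\kappa\in[-1,1]$ such that $e=(1,\kappa)$ satisfies $e\cdot x(a_1)=r$. Let $P(s)=1/2$ for $s\le r$ and $P(s)=r/(20s)$ for $s\ge2r$, with linear interpolation in between. Put $W(x)=\int_0^{e\cdot x}P(s)\,ds$, which meets the conditions of Step 5.

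In $m[W]$ we have $R(a_1)=r/2$, so (12) gives
$$
U(a_1)\ge w(a_1)\Big(\frac r2-\frac r4\Big)\ge\frac{\bar w r}{8}.
$$
Any plan with $e\cdot x(a)\ge2r$ has $R(a)=r/20$ and $\|x(a)\|_1\ge2r$. If its payoff is positive, (12) places it in $S$, and its payoff is then at most $\bar wr/20$. So it is not optimal.

Every optimal plan thus has $e\cdot x(a)<2r$ and savings at most $r$. But
$$
V^*\ge W(1,0)\ge\frac r{20}\ln\frac1{2r}>Mr,
$$
which contradicts (8). ∎

### A.2. Rules That Know the Supply Curve

*Proof of Theorem 3(i).* For $\theta\in[0,\frac12]$, let $(\sigma,\tau)\in\{-1,1\}^2$ have probabilities $(1+\theta\sigma\tau)/4$. Set $D_1=3+\sigma$ and $D_2=D_1+\tau$. The support and the means do not depend on $\theta$, so the rule does not either.

A dispatch policy is described by three numbers $u,\bar u,x$. The battery moves $u$ from period 1 to period 2 day-ahead, and a further $\bar u+\sigma x$ in real time. The day-ahead spread is $-2\beta u$, and the real-time spread is $-2\beta u+(\beta/k_f)(\tau-2\bar u-2\sigma x)$. Measuring money in units of $\beta/k_f$, expected revenue and savings are
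$$
\begin{aligned}
\mathrm{Rev}&=\theta x-2x^2-2(\bar u^2+k_fu\bar u+k_fu^2)\le\theta x-2x^2,\\
V&=\theta x-x^2-k_f(u+\bar u)^2-(1-k_f)\bar u^2\le\theta x-x^2.
\end{aligned}
$$
Hence $\mathrm{Rev}\le\theta^2/8$ and $V^*=\theta^2/4$.

Each plan's payoff is affine in $\theta$, with slope $x+\mathbb E_0[\sigma\tau g]$, where $\mathbb E_0$ is expectation at $\theta=0$. The optimal payoff $U(\theta)$ is therefore convex. It is finite and nonnegative because the rule is voluntary.

Suppose that for every $\theta\in(0,\frac12]$ some optimal plan has net savings at least $\gamma\theta^2/4$. Let $G^+$ and $G^-$ be the expected positive and negative parts of its transfer. Then
$$
G^+\le\theta x-x^2-\gamma\theta^2/4\le\theta^2/4,\qquad G^-\le\mathrm{Rev}+G^+\le3\theta^2/8.
$$
Consequently $\mathbb E_0|g|\le2\mathbb E_\theta|g|\le\frac54\theta^2$. Wherever $U$ is differentiable, its derivative is the slope of this plan, so $U'(\theta)\ge x-\frac54\theta^2$.

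Put $\eta=(\gamma-\frac34)/4>0$. Using the identity $2\theta x-3x^2=\frac{\theta x}2+\frac{3\theta^2}{16}-3(x-\frac\theta4)^2$, we obtain
$$
U(\theta)\le\mathrm{Rev}+G^+\le\frac{\theta x}{2}-\eta\theta^2\le\frac\theta2U'(\theta)+\frac58\theta^3-\eta\theta^2 .
$$
Equivalently, for almost every $\theta$,
$$
\frac{d}{d\theta}\,\frac{U(\theta)}{\theta^2}\ge\frac{2\eta}\theta-\frac54 .
$$
A finite convex function is locally Lipschitz in the interior of its domain, so we may integrate from $\theta_0>0$ to $\frac14$. Since $U(\theta_0)\ge0$, this gives
$$
16\,U(\tfrac14)\ge2\eta\ln\frac1{4\theta_0}-\frac5{16}.
$$
The right side is unbounded as $\theta_0\downarrow0$, a contradiction. ∎

*Proof of Theorem 3(ii).* Choose $r>0$ with $\ln\frac1{2r}>16M^2$. Let $P(x)=1$ for $x\le r$ and $P(x)=r/(8Mx)$ for $x\ge2r$, with linear interpolation in between.

The battery charges $x\in[0,1]$ at price zero and later discharges at price $P(x)+2\tau$. Here $\tau\in\{-1,1\}$ is a shock to marginal cost, observed after charging. Cost is convex because $P$ is nonincreasing. Consider a low distribution with $\mathbb E[\tau]=-3/8$ and a high distribution with $\mathbb E[\tau]=0$. Each outcome is at most twice as likely under the high distribution as under the low one.

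Under the low distribution, the expected spread is $P(x)-\frac34\le\frac14$, and $V^*\ge r/4$. If every optimal plan has $V<V^*/M$, we are done. Otherwise some optimal plan has $x\ge r/M$. Its payoff is nonnegative and $g\le0$. Hence $P(x)\ge\frac34$, and its expected penalty is at most $x/4$.

Under the high distribution, the same plan earns at least $\frac34x-\frac12x\ge r/(4M)$. Any plan that moves $2r$ or more earns at most $r/(8M)$. Every optimal plan therefore moves less than $2r$ and has $V\le2r$, whereas
$$
V^*\ge\frac r{8M}\ln\frac1{2r}>2rM.\qquad∎
$$

## Appendix B. Proofs for Section 5

*Proof of Corollary 1.* Treat the day-ahead market as an additional first stage. The cost (7) is convex and differentiable, and prices are bounded on the feasible set. The battery's market profit equals $\pi_b(z_b)+B_b$, so the owner's payoff is as in (2).

The holder receives the additional amount $B_b$, which its sealed schedule cannot affect. The equilibria are thus those of Theorem 1, which gives existence, $V=V^*$ and $\lambda=\lambda^*$. If $k_f<1$, then $\lambda$ determines both $\lambda^{DA}$ and $\lambda^{RT}$. If $p$ is strictly increasing, these determine aggregate dispatch. ∎

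*Proof of Theorem 4.* The holder's deviation to $z_b^*$ gives $\rho\,\mathbb E[\pi_b(y_b)]\ge\rho\,\mathbb E[\pi_b(z_b^*)]-\varepsilon$.

The owner can deviate to $\rho\bar Y$, which is feasible and uses only public information. Since $c_b(\rho\bar Y)\le\rho\,c_b(\bar Y)$, inequality (4) shows that this earns at least zero. Therefore
$$
\mathbb E[\pi_b(z_b)]\ge\rho\,\mathbb E[\pi_b(z_b^*)]-2\varepsilon .
$$
Taking $z'=0$ in (1) gives $\sum_b\mathbb E[\pi_b(z_b)]\le V$. Taking $z'=z^*$ then gives
$$
\rho(V^*-V)\le(1-\rho)\sum_b\mathbb E[\pi_b(z_b)]+2n\varepsilon\le(1-\rho)V+2n\varepsilon,
$$
which is the stated bound.

Tightness is immediate for $\rho=1$. For $\rho<1$, give the two sites of Section 4.1 to different owners, and let
$$
v(x)=\tfrac12(x_1+x_2)-\tfrac K2(x_1-x_2)^2,\qquad K\ge\frac1{2(1-\rho)} .
$$
Then $V^*=1$. Consider $y_1=y_2=1$ and $x_1=x_2=\rho+\frac1{2K}$. Both prices equal $\frac12$, so the holders are optimizing. Owner 1's payoff as a function of its own quantity is $(1-K(x_1-\rho))(x_1-\rho)$, which the proposed quantity maximizes. The same holds for owner 2. This equilibrium has $V=\rho+\frac1{2K}$, which tends to $\rho$ as $K\to\infty$. ∎

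*Proof of Theorem 5.* Fix an equilibrium and a day $j$, and let $V_j$ be expected savings on that day.

Owner $b$ can follow its equilibrium strategy before day $j$ and then play, on each day, the holder's averaged strategy given the public record. The holder's seed is fresh, so by (4) this earns at least zero in expectation on each of those days. Each owner's expected discounted equilibrium payoff from day $j$ onward is therefore nonnegative. The holder's is then nonpositive.

The holder can follow its equilibrium strategy before day $j$ and play $z^*$ from then on. Physical dispatch on day $j$ is unchanged, because the switch is revealed only that night. By (1), the holder earns at least $V^*-V_j$ in expectation on day $j$. On each later day it earns at least $V^*$ minus that day's expected savings. This is nonnegative however the owners react, because that day's signals are independent of the past. The deviation cannot be profitable, so $V_j=V^*$.

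For existence, let every player use $z^*$ on every day, regardless of history. The holder's daily payoff differs from its payoff in (2) by a term it cannot affect. By the proof of Theorem 1(ii), no deviation gains on any day. ∎
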